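\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Path-Dependent Optimal Stochastic Control and Sharp Regularity of the Value Functional along Controlled Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the control of a path-dependent stochastic system with a recursive cost. The control may enter the diffusion, the coefficients are bounded, and the data are only Lipschitz in the supremum norm of the path. For a uniformly non-degenerate diffusion we prove that the value functional is vertically differentiable almost everywhere along every controlled trajectory. Its derivative $p$ satisfies
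\[
(dt\times P)\{|p(t+h)-p(t)|>\lambda\}\le Ch^{1/2}\lambda^{-3/2}
\]
uniformly in the control, and the first-order Taylor remainder has parabolic order $5/3$ in the mean. Without non-degeneracy, the martingale integrand is approximated by piecewise constant strategies with $L^2$ error $O(h^{1/4})$. The resulting exponents cannot be improved, even for a scalar volatility in $[1,2]$ and convex terminal data. Along an optimal trajectory of a non-degenerate system, the value functional has a second-order expansion in probability at almost every time. Under a convexity condition of Filippov type, the coefficients of this expansion satisfy the Bellman equation.
\end{abstract}

\noindent\textbf{Keywords:} path-dependent Bellman equation, controlled diffusion, vertical derivative, path regularity, second-order backward SDE.

\section{Introduction}

In the state-dependent theory of optimal stochastic control, the characterization of the value function as a viscosity solution is accompanied by a regularity theory. If the diffusion is uniformly non-degenerate, the estimates of Evans \cite{Ev} and Krylov \cite{Kr} produce two derivatives from Lipschitz data. It\^o's formula for the value, verification theorems, feedback controls and hedging strategies all rest on such derivatives.

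For path-dependent systems, only the first half of this picture exists in comparable generality. The calculus of Dupire \cite{Du} and Cont \& Fourni\'e \cite{CF} gives a meaning to the Bellman equation on the space of paths. Tang \& Zhang \cite{TZ} formulated the problem with a recursive cost and with data Lipschitz in the supremum norm, proved the dynamic programming principle, and introduced viscosity solutions tested on H\"older balls. Other notions are developed by Ekren, Touzi \& Zhang \cite{ETZ}, Zhou \cite{Zh} and Cosso et al.\ \cite{CGRR}. The verification theorem of \cite{TZ} needs a classical solution, and the uniqueness argument there is built on second-order estimates for approximations of the value functional. This leads to the question of how smooth the value functional itself is under those hypotheses. A bound valid at every path is impossible: for the heat equation with terminal datum $|\gamma(T/2)|$, the second derivative blows up as $t\uparrow T/2$. We therefore ask for regularity along the controlled trajectories, which is where the derivatives are used.

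Without control of the diffusion, much is known. For a backward stochastic differential equation (BSDE) driven by a Markov diffusion, with a terminal functional Lipschitz in the supremum norm, Ma \& Zhang \cite{MZ1} studied the paths of the integrand $Z$, and Zhang \cite{Z04} proved that its $L^2$ modulus is $O(h^{1/2})$. For reflected equations with Markovian data, Ma \& Zhang \cite{MZ2} and Bouchard \& Chassagneux \cite{BC} obtained the rate $h^{1/4}$ under further assumptions. Ren, Touzi \& Zhang \cite{RTZ} used an almost everywhere differentiability property in the semi-linear theory. With control of the diffusion, second-order BSDEs (Soner, Touzi \& Zhang \cite{STZ}, Possama\"i, Tan \& Zhou \cite{PTZ}) provide a square integrable $Z$, but no modulus for it. Results on pointwise derivatives need smooth data or a special form of memory; see Peng \& Wang \cite{PW}, Bouchard, Loeper \& Tan \cite{BLT1,BLT2}, Bouchard \& Tan \cite{BT}, and de Feo \& \'Swi\k{e}ch \cite{FS}. Whether uniform ellipticity regularizes a fully nonlinear path-dependent equation is raised as a question in \cite{BLT2}.

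This paper determines the amount of regularization for Bellman equations, measured along trajectories. Suppose that the coefficients are bounded, the data are Lipschitz and the diffusion is uniformly non-degenerate. Then the value functional $v$ has a vertical derivative almost everywhere along each controlled trajectory $X$. The process $D_xv(X_t)$ has modulus $h^{1/3}$ in $L^q$ for $q<3/2$ and $h^{1/(2q)}$ for $q>3/2$, and
\[
\int_0^{T-h}E\big|v(X_{t+h})-v(X_t)-D_xv(X_t)\cdot(X(t+h)-X(t))\big|\,dt\le C\,(\sqrt h)^{5/3}.
\]
The constants do not depend on the control, which is merely measurable. The $L^2$ rate $h^{1/4}$ survives, in a suitable form, for degenerate diffusions. All these exponents are sharp for generic convex terminal data in the one-dimensional uncertain volatility model. Thus the order two of the state-dependent theory is replaced by $5/3$, and the exponent $1/2$ of \cite{Z04} by $1/4$. Along an optimal trajectory of a non-degenerate system we recover a second-order expansion, in probability and at almost every time. Under a convexity condition its coefficients solve the Bellman equation.

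The main difficulty is that neither the data nor the control can be differentiated, so that the variational equations used in \cite{MZ1,Z04} are unavailable. We use only two facts: $v$ is Lipschitz, and $v(X)$ is a supermartingale, up to a bounded drift, under every control. A rapidly oscillating drift can be inserted by a change of measure, and it hardly moves the path in the supremum norm. Hence it cannot correlate strongly with $Z$. Trading a displacement of the path for a change of measure is Bismut's idea \cite{Bi}. Here the change of measure is not infinitesimal, and it is restarted whenever its density has moved by one half. Counting the restarts gives the interpolation inequality \eqref{eq:interp}, from which the exponents follow. For the lower bounds we build convex payoffs which detect the time at which the volatility was raised.

The paper is arranged as follows. Section \ref{s:pre} fixes the notion of derivative and the norms. Section \ref{s:control} formulates the control problem and draws a first consequence of dynamic programming. Section \ref{s:main} states the main results. Differentiability is proved in Section \ref{s:diff}, the estimates in Section \ref{s:reg}, and their sharpness in Section \ref{s:sharp}. Section \ref{s:opt} treats optimal trajectories. Two martingale lemmas are proved in the Appendix.

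\section{Preliminaries}\label{s:pre}

\subsection{Calculus of path functionals}

Fix $T>0$. Let $\Lambda_t$ be the space of continuous paths $[0,t]\to\mathbb R^n$ vanishing at zero, with the supremum norm $\|\cdot\|_0$, and let $\Lambda=\bigcup_{t\le T}\Lambda_t$. As in \cite{TZ}, $\gamma_t$ is a path up to time $t$, $\gamma(t)$ is its value at $t$, and $\mathbf 0$ is the path of length zero. The parabolic metric is
\[
d_p(\gamma_t,\gamma'_s)=\sqrt{|t-s|}+\sup_{r\le T}|\gamma(r\wedge t)-\gamma'(r\wedge s)|.
\]
For $h>0$ and $\xi\in\Lambda_1$, let $\gamma_t\oplus_h\xi\in\Lambda_{t+h}$ be the continuation of $\gamma_t$ by $s\mapsto\gamma(t)+\sqrt h\,\xi((s-t)/h)$. For $w:\Lambda\to\mathbb R$ put
\[
w_h(\gamma_t,\xi)=h^{-1/2}\big(w(\gamma_t\oplus_h\xi)-w(\gamma_t)\big).
\]

\begin{defn}\label{d:der}
The functional $w$ is \emph{vertically differentiable} at $\gamma_t$, $t<T$, if there is $p\in\mathbb R^n$ such that $\lim_{h\downarrow0}w_h(\gamma_t,\xi)=p\cdot\xi(1)$ for every $\xi\in\Lambda_1$. We then write $D_xw(\gamma_t)=p$. At all other paths we set $D_xw=0$.
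\end{defn}

The definition involves only continuous paths and no probability measure. If $w$ is $L$-Lipschitz for $d_p$, then $w_h(\gamma_t,\cdot)$ is $L$-Lipschitz, $D_xw$ is Borel, and $|D_xw|\le L$. If such a $w$ is also of class $\mathscr C^{1,2}$ in Dupire's sense, then $D_xw$ is Dupire's vertical derivative. This follows from the functional It\^o formula for smooth $\xi$ and the density of smooth paths.

\subsection{Norms of processes}

Filtrations satisfy the usual conditions. They are extended by $\mathscr F_t=\mathscr F_0$ for $t<0$ and $\mathscr F_t=\mathscr F_T$ for $t>T$. We write $E_t=E[\,\cdot\,|\mathscr F_t]$ and always take jointly measurable versions, given by optional projections. Let $\mu=dt\times P$ on $\mathbb R\times\Omega$, let $\|\cdot\|_q$ be the norm of $L^q(\mu)$, and let $\|\xi\|_{\mathscr S^2}^2=E\sup_{t\le T}|\xi(t)|^2$. In $\mu$-integrals, processes on $[0,T]$ are extended by zero. The weak $L^{3/2}$ norm is
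\[
\|\phi\|_*=\sup_{0<\mu(F)<\infty}\mu(F)^{-1/3}\int_F|\phi|\,d\mu .
\]
It is invariant under shifts of time, and
\begin{equation}\label{eq:weak}
\sup_{\lambda>0}\lambda\,\mu\{|\phi|>\lambda\}^{2/3}\le\|\phi\|_*\le3\sup_{\lambda>0}\lambda\,\mu\{|\phi|>\lambda\}^{2/3}.
\end{equation}

\section{Formulation of the control problem and dynamic programming}\label{s:control}

Let $U$ be a compact metric space. Consider $b:\Lambda\times U\to\mathbb R^n$, $\sigma:\Lambda\times U\to\mathbb R^{n\times d}$, $f:\Lambda\times\mathbb R\times\mathbb R^d\times U\to\mathbb R$ and $g:\Lambda_T\to\mathbb R$, and put $a=\sigma\sigma^{\top}$.

\medskip
(H1) \textit{The functionals $b,\sigma,f$ are bounded. The functionals $b,\sigma,f,g$ are Lipschitz in all their arguments, paths being compared by $d_p$.}

\medskip
(H2) \textit{Assumption (H1) holds, and $a\ge c_0I_n$ for some $c_0>0$.}

\medskip
Throughout, $c=\sup|f|$. Unless stated otherwise, $C$ denotes constants that depend only on $n,d,T$ and the constants in the assumption in force.

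Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration. For $\gamma_t\in\Lambda$ and a progressively measurable $U$-valued control $u$, consider on $[t,T]$
\begin{align}
dX(s)&=b(X_s,u(s))\,ds+\sigma(X_s,u(s))\,dW(s),& X_t&=\gamma_t,\label{eq:sde}\\
dy(s)&=-f(X_s,y(s),z(s),u(s))\,ds+z(s)\cdot dW(s).&&\label{eq:bsde}
\end{align}
Let $\mathbb G^{\gamma_t,u}_{t,s}[\xi]$ be the value $y(t)$ when \eqref{eq:bsde} is solved on $[t,s]$ with $y(s)=\xi$. The value functional is
\[
v(\gamma_t)=\esssup_u\mathbb G^{\gamma_t,u}_{t,T}[g(X_T)].
\]
The following is the only result of \cite{TZ} that we use.

\begin{prop}[{\cite[Section 3]{TZ}}]\label{p:dpp}
Under (H1), $v$ is deterministic, $|v(\gamma_t)-v(\gamma'_t)|\le C\|\gamma_t-\gamma'_t\|_0$, and $v(\gamma_t)=\esssup_u\mathbb G^{\gamma_t,u}_{t,s}[v(X_s)]$ for $t\le s\le T$.
\end{prop}

Since $b,\sigma,f$ are bounded, it follows that $v$ is Lipschitz for $d_p$, with a constant $L\le C$.

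Our proofs change the probability measure, so we allow general filtrations.

\begin{defn}
An \emph{admissible system} consists of a filtered probability space, a $d$-dimensional Brownian motion $W$ of its filtration, a progressively measurable $U$-valued process $u$, and the solution $X$ of \eqref{eq:sde} on $[0,T]$ with $X_0=\mathbf 0$. We write $Y(t)=v(X_t)$ and $\sigma(t)=\sigma(X_t,u(t))$, and similarly $a(t)$ and $b(t)$.
\end{defn}

Starting from $\mathbf 0$ is no restriction, because the problem started from $\gamma_t$ is a problem of the same type with horizon $T-t$.

\begin{lem}\label{l:super}
Assume (H1). For every admissible system, $Y(t)-ct$ is a supermartingale. In its Doob--Meyer decomposition
\begin{equation}\label{eq:DM}
Y(t)-ct=Y(0)+M(t)-A(t),
\end{equation}
$M$ and $A$ are continuous, $d\langle M\rangle\le C\,dt$, and for $t\le s$,
\begin{equation}\label{eq:A}
E_t[A(s)-A(t)]\le C\sqrt{s-t},\qquad E_t|A(s)-A(t)|^2\le C\sqrt{s-t}\;E_t[A(s)-A(t)].
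\end{equation}
\end{lem}

\begin{proof}
Call $u$ a step control if it takes finitely many values and is constant in time on the cells of a deterministic partition. For such a control and an interval $[t,s]$ within a cell, let $(y,z)$ solve \eqref{eq:bsde} with $y(s)=Y(s)$, in the filtration generated by $\mathscr F_t$ and the increments of $W$ after $t$. These increments are independent of $\mathscr F_t$. Hence Proposition \ref{p:dpp}, applied to constant controls, gives
\begin{equation}\label{eq:step}
Y(t)\ge y(t)=E_t\Big[Y(s)+\int_t^sf(X_r,y(r),z(r),u(r))\,dr\Big].
\end{equation}
So $Y(t)-ct$ is a supermartingale. Any control is a limit in $\mu$-measure of step controls, and the states then converge in $\mathscr S^2$. This proves the first claim.

As $Y$ is continuous and belongs to $\mathscr S^2$, the processes $M$ and $A$ are continuous. The Lipschitz property of $v$ gives $E_t|Y(s)-Y(t)|^2\le C(s-t)$, and hence the first bound in \eqref{eq:A}. The second follows from
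\[
E_t|A(s)-A(t)|^2=2E_t\int_t^sE_r[A(s)-A(r)]\,dA(r).
\]
Therefore $E_t|M(s)-M(t)|^2\le C(s-t)$. Thus $Ct-\langle M\rangle(t)$ is a continuous submartingale of finite variation, and so it is non-decreasing.
\end{proof}

\section{Associated path-dependent Bellman equation}\label{s:main}

\subsection{The equation}

With the Hamiltonian
\[
\mathcal H(\gamma_t,y,p,\Gamma,u)=\tfrac12\Tr\big(a(\gamma_t,u)\Gamma\big)+b(\gamma_t,u)\cdot p+f(\gamma_t,y,\sigma^{\top}(\gamma_t,u)p,u),
\]
the Bellman equation of the problem reads
\begin{equation}\label{eq:bellman}
-D_tv-\sup_{u\in U}\mathcal H(\gamma_t,v,D_xv,D_{xx}v,u)=0,\qquad v=g\ \text{ on }\Lambda_T .
\end{equation}
The results below describe to what extent the derivatives in \eqref{eq:bellman} exist.

\subsection{Main results}

Part (i) of the first theorem is a nonlinear Doob--Meyer decomposition of a known type \cite{P99,STZ,PTZ}. We prove it because we need it on arbitrary filtrations and without an orthogonal martingale.

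\begin{thm}[Differentiability]\label{t:diff}
Consider any admissible system.

(i) Under (H1), there are a progressively measurable $Z$ with $|Z|\le C$ and a continuous non-decreasing adapted process $K$ with $K(0)=0$ such that
\begin{equation}\label{eq:ito}
v(X_t)=v(\mathbf 0)-\int_0^tf(X_s,v(X_s),Z(s),u(s))\,ds+\int_0^tZ\cdot dW-K(t).
\end{equation}

(ii) Under (H2), $v$ is vertically differentiable at $X_t(\omega)$ for $\mu$-almost every $(t,\omega)\in[0,T]\times\Omega$, and $Z(t)=\sigma^\top(t)D_xv(X_t)$.
\end{thm}

Under (H2) we write
\[
p(t)=D_xv(X_t),\qquad \omega_q(h)=\Big(\int_0^{T-h}E|p(t+h)-p(t)|^q\,dt\Big)^{1/q},\qquad s(q)=\min\Big\{\frac13,\frac1{2q}\Big\}.
\]

\begin{thm}[Non-degenerate case]\label{t:main}
Assume (H2). For every admissible system, $h\in(0,T)$ and $\lambda>0$,
\begin{equation}\label{eq:main}
\int_0^{T-h}P\{|p(t+h)-p(t)|>\lambda\}\,dt\le C\,h^{1/2}\lambda^{-3/2}.
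\end{equation}
Consequently $\omega_q(h)\le C_qh^{s(q)}$ for $q\in[1,\infty)$, $q\ne3/2$. Moreover,
\begin{equation}\label{eq:taylor}
\int_0^{T-h}E\big|v(X_{t+h})-v(X_t)-p(t)\cdot(X(t+h)-X(t))\big|\,dt\le Ch^{5/6}.
\end{equation}
\end{thm}

When $T/h$ is an integer, let $\mathcal S_h$ be the space of square integrable adapted $\mathbb R^n$-valued processes that are constant on each interval $[kh,(k+1)h)$.

\begin{thm}[Degenerate case]\label{t:deg}
Assume (H1). For every admissible system and every such $h$,
\[
e(h):=\inf_{\bar p\in\mathcal S_h}\|Z-\sigma^\top\bar p\|_2\le Ch^{1/4}.
\]
\end{thm}

The factor $\sigma^\top$ is needed here, since $Z$ itself is as irregular as the control.

To state the lower bounds, take
\begin{equation}\label{eq:model}
n=d=T=1,\qquad U=[1,2],\qquad \sigma(\gamma_t,u)=u,\qquad b=f=0 .
\end{equation}
Let $\mathcal K$ be the set of convex $1$-Lipschitz $g:\Lambda_1\to\mathbb R$ with $g(0)=0$. It is a complete metric space for the distance $\operatorname{Lip}(g-g')$. Put
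\[
\rho(h)=\int_0^{T-h}E\Big|v(X_{t+h})-E\big[v(X_{t+h})\,\big|\,X_t,X(t+h)\big]\Big|\,dt .
\]
Any approximation of $v(X_{t+h})$ by a function of the path $X_t$ and the increment $X(t+h)-X(t)$ has integrated mean error at least $\rho(h)/2$. This applies in particular to Taylor polynomials of every degree.

\begin{thm}[Sharpness]\label{t:sharp}
Consider \eqref{eq:model} and the control $u\equiv1$. For every $g$ in a residual subset of $\mathcal K$, every $q\in[1,\infty)$ and every $\varepsilon>0$,
\[
\limsup\frac{\omega_q(h)}{h^{s(q)+\varepsilon}}=\limsup\frac{\rho(h)}{h^{5/6+\varepsilon}}=\limsup\frac{e(h)}{h^{1/4+\varepsilon}}=\infty
\]
as $h\to0$ along powers of two.
\end{thm}

We call an admissible system \emph{optimal} if $K\equiv0$, that is, if $(v(X),Z)$ solves the cost equation \eqref{eq:bsde}. By strict comparison for BSDEs, this means that its cost equals $v(\mathbf 0)$. The last theorem uses, in its second part, a convexity condition of Filippov type.

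\medskip
(H3) \textit{For all $(\gamma_t,y,p)$, the set}
\[
\big\{\big(a(\gamma_t,u),\,b(\gamma_t,u),\,f(\gamma_t,y,\sigma^\top(\gamma_t,u)p,u)\big):u\in U\big\}
\]
\textit{is convex.}

\begin{thm}[Optimal trajectories]\label{t:opt}
Assume (H2), and consider an optimal admissible system.

(i) The process $p$ agrees $\mu$-a.e.\ with a c\`adl\`ag semimartingale. The matrix $\Gamma$ defined by $d[p,X]=\Gamma a\,dt$ is symmetric. For almost every $t$, with $\Delta=X(t+h)-X(t)$,
\begin{equation}\label{eq:second}
v(X_{t+h})=v(X_t)+\vartheta(t)h+p(t)\cdot\Delta+\tfrac12\Gamma(t)\Delta\cdot\Delta+o(h)
\end{equation}
in probability as $h\downarrow0$, where $\vartheta(t)=-\mathcal H(X_t,v(X_t),p(t),\Gamma(t),u(t))$.

(ii) If (H3) also holds, then $u(t)$ maximizes $\mathcal H(X_t,v(X_t),p(t),\Gamma(t),\cdot)$ $\mu$-a.e. Hence $(\vartheta,p,\Gamma)$ satisfies \eqref{eq:bellman} in place of $(D_tv,D_xv,D_{xx}v)$.
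\end{thm}

\begin{rem}
(1) Theorems \ref{t:diff}(ii), \ref{t:main} and \ref{t:deg} use only that $v$ is Lipschitz for $d_p$ and that $v(X_t)-ct$ is a supermartingale for every admissible system. They hold for every functional with these two properties, with $Z$ the integrand of the martingale part. An example is the value of an optimal stopping problem with a Lipschitz path-dependent reward.

(2) Theorem \ref{t:sharp} concerns exponents. We make no claim about logarithmic factors, or about a strong estimate at $q=3/2$.

(3) Theorem \ref{t:opt} does not assert that an optimal system exists. Part (ii) is a maximum principle which, unlike that of Peng \cite{P90}, needs no derivative of the data. It says that the second-order BSDE of Cheridito, Soner, Touzi \& Victoir \cite{CSTV} holds along optimal trajectories, except that the first derivative is a general semimartingale.
\end{rem}

\begin{example}
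Let $b=f=0$ under (H2), so that $X$ is a price with uncertain volatility. By \eqref{eq:ito}, $v(\mathbf 0)+\int_0^TD_xv(X_t)\cdot dX(t)\ge g(X_T)$ for every control. Suppose that the position is reset to $D_xv(X_t)$ only at the times $r+kh$, $k\ge0$, where $r$ is independent and uniform on $[0,h)$, and that it is zero before $r$. The mean square error in the gains is at most $Ch^{-1}\int_0^h(\omega_2(s)^2+s)\,ds\le C\sqrt h$. So one discrete strategy, chosen without knowledge of the volatility, superhedges the Lipschitz claim $g$ up to an $L^2$ shortfall $O(h^{1/4})$ in every model.
\end{example}

\section{Existence of the vertical derivative}\label{s:diff}

\begin{proof}[Proof of Theorem \ref{t:diff}]
\emph{Step 1: blow-up.} Write the martingale in \eqref{eq:DM} as $M=\int Z\cdot dW+M^\perp$, with $M^\perp$ orthogonal to $W$. By Lemma \ref{l:super}, $|Z|\le C$ and $d\langle M^\perp\rangle\le C\,dt$. By the theorems of Lebesgue and Fubini, for almost every $t$ we have almost surely
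\[
\alpha_h:=\frac1h\int_t^{t+h}\big(|\sigma(s)-\sigma(t)|^2+|Z(s)-Z(t)|^2\big)ds\to0,\qquad \beta_h:=\frac{A(t+h)-A(t)}{\sqrt h}\to0 .
\]
Fix such a $t$. The variables $\alpha_h$ are bounded. By \eqref{eq:A}, $E_t\beta_h^2\le CE_t\beta_h\le C$, so $E_t\beta_h\le E_t[\beta_h\wedge r]+C/r$ for every $r>0$. By conditional dominated convergence, $\varepsilon_h:=h+E_t\alpha_h+E_t\beta_h$ tends to zero along $h=1/k$, almost surely and boundedly.

Let $W^h(r)=h^{-1/2}(W(t+hr)-W(t))$ for $r\in[0,1]$, and define $X^h$ likewise. Then $E_t\|X^h-\sigma(t)W^h\|_0^2\le C\varepsilon_h$ and $v_h(X_t,X^h)=h^{-1/2}(Y(t+h)-Y(t))$. Put
\[
\Phi_h=v_h(X_t,\sigma(t)W^h)-Z(t)\cdot W^h(1).
\]
From \eqref{eq:DM} we obtain
\[
E_t\big|\Phi_h-h^{-1/2}(M^\perp(t+h)-M^\perp(t))\big|^2\le C\varepsilon_h .
\]
The variable $\Phi_h$ is measurable with respect to $\mathscr F_t$ and $W^h$. It is therefore the sum of $E_t\Phi_h$ and a stochastic integral against $W$, and it is conditionally orthogonal to the increment of $M^\perp$. Hence
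\begin{equation}\label{eq:blow}
E_t|\Phi_h|^2+h^{-1}E_t\big[\langle M^\perp\rangle(t+h)-\langle M^\perp\rangle(t)\big]\le C\varepsilon_h .
\end{equation}
The Lipschitz function $t\mapsto E\langle M^\perp\rangle(t)$ thus has derivative zero almost everywhere, and $M^\perp=0$.

\emph{Step 2: proof of (ii).} By \eqref{eq:blow}, almost surely the functions
\[
w\mapsto v_{1/k}(X_t,\sigma(t)w)-Z(t)\cdot w(1)
\]
tend to zero in $L^2$ of Wiener measure. They are uniformly Lipschitz and Wiener measure has full support, so they tend to zero at every continuous $w$ with $w(0)=0$. Comparing $w=0$ with $w(r)=rx$ shows that $Z(t)\cdot x=0$ whenever $\sigma(t)x=0$. So $Z(t)=\sigma^\top(t)p$ for some $p\in\mathbb R^n$. Under (H2) every $\xi\in\Lambda_1$ has the form $\sigma(t)w$, and therefore $v_{1/k}(X_t,\xi)\to p\cdot\xi(1)$. For $1/(k+1)<h\le1/k$, the uniform continuity of $\xi$ gives $d_p(X_t\oplus_h\xi,X_t\oplus_{1/k}\xi)=o(\sqrt h)$. The limit therefore holds as $h\downarrow0$.

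\emph{Step 3: monotonicity of $K$.} Formula \eqref{eq:ito} holds with
\[
K(t)=A(t)-ct-\int_0^tf(X_s,Y(s),Z(s),u(s))\,ds .
\]
Let first $u$ be a step control. Refine its partition to mesh at most $h$, and on each cell take the pair $(y,z)$ of \eqref{eq:step}. Then $|y-Y|\le C\sqrt h$. It\^o's formula for $(y-Y)^2$, summed over the cells, gives
\[
\|z-Z\|_2^2\le C\sqrt h\,(2cT+EA(T)).
\]
Iterate \eqref{eq:step} and let $h\to0$. We get $E_t[K(s)-K(t)]\ge0$ for $t\le s$, so $K$ is non-decreasing.

For a general $u$, take step controls $u^k\to u$. Then $Y^k\to Y$ in $\mathscr S^2$, and It\^o's formula gives
\[
\|Z^k-Z\|_2^2\le\|Y^k-Y\|^2_{\mathscr S^2}+2\|Y^k-Y\|_{\mathscr S^2}\big(E|A^k(T)+A(T)|^2\big)^{1/2}.
\]
The right side tends to zero by \eqref{eq:A}. Hence $K^k\to K$ in $\mathscr S^2$, and $K$ is non-decreasing.
\end{proof}

\section{Regularity of the vertical derivative}\label{s:reg}

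\subsection{An inequality for oscillating drifts}

Fix an admissible system. Let $\theta$ be a bounded progressively measurable $\mathbb R^d$-valued process, and let $\zeta(t)=\int_0^t\sigma(s)\theta(s)\,ds$. Define $\tau_0=0$ and
\begin{gather*}
\tau_{j+1}=\inf\Big\{t\ge\tau_j:\Big|\int_{\tau_j}^t\theta\cdot dW\Big|=\frac12\Big\}\wedge T,\\
J=\#\{j:\tau_j<T\},\qquad o_j=\sup_{\tau_j\le t\le\tau_{j+1}}|\zeta(t)-\zeta(\tau_j)| .
\end{gather*}

\begin{lem}\label{l:key}
Under (H1), $EJ\le1+4\|\theta\|_2^2$ and
\begin{equation}\label{eq:key}
E\int_0^TZ\cdot\theta\,dt\le C+C\,(EJ)^{1/2}\Big(E\sum_jo_j^2\Big)^{1/2}.
\end{equation}
\end{lem}

\begin{proof}
The first bound follows from
\[
\tfrac14E[J-1]\le\sum_jE\Big|\int_{\tau_j}^{\tau_{j+1}}\theta\cdot dW\Big|^2\le\|\theta\|_2^2 .
\]
Fix $j$ and write $\tau=\tau_j$, $\tau'=\tau_{j+1}$. The martingale $R(t)=1+\int_0^t1_{(\tau,\tau']}\theta\cdot dW$ takes values in $[\frac12,\frac32]$. Under $dQ=R(T)\,dP$, the process
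\[
W'(t)=W(t)-\int_0^t1_{(\tau,\tau']}R^{-1}\theta\,ds
\]
is a Brownian motion. Let $X'$ solve \eqref{eq:sde} with $W'$ in place of $W$ and with the same control process $u$. This is an admissible system under $Q$, and $X'=X$ up to time $\tau$.

We first compare the two states. Under $Q$, $X$ solves the equation of $X'$ with the additional forcing $\xi=\int1_{(\tau,\tau']}R^{-1}d\zeta$. By Gronwall's lemma,
\[
E^Q\|X_T-X'_T\|_0^2\le CE^Q\|\xi_T\|_0^2 .
\]
Let $\tilde\zeta=\int1_{(\tau,\tau']}d\zeta$, and let $\zeta^*$ be the running supremum of $|\tilde\zeta|$, so that $\zeta^*(T)=o_j$. Integration by parts gives $\xi=R^{-1}\tilde\zeta-\int\tilde\zeta\,d(R^{-1})$. The process $R^{-1}$ is a $Q$-martingale bounded by $2$, and so
\[
E^Q\int_0^T(\zeta^*)^2\,d\langle R^{-1}\rangle=E^Q\int_0^TE^Q_s\big[\langle R^{-1}\rangle(T)-\langle R^{-1}\rangle(s)\big]\,d(\zeta^*(s))^2\le4E^Qo_j^2 .
\]
Doob's inequality now yields $E^Q\|\xi_T\|_0^2\le CEo_j^2$. Since $X=X'$ on $\{\tau=T\}$,
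\begin{equation}\label{eq:close}
E^Q\|X_T-X'_T\|_0\le C\,P\{\tau_j<T\}^{1/2}(Eo_j^2)^{1/2}.
\end{equation}

Next, Lemma \ref{l:super} for the system $X'$ gives
\[
E^Q\big[v(X'_{\tau'})-v(X_\tau)-c(\tau'-\tau)\big]\le0 .
\]
On the other hand, by \eqref{eq:DM} with $M=\int Z\cdot dW$,
\begin{align*}
E^Q\big[v(X_{\tau'})-v(X_\tau)-c(\tau'-\tau)\big]&=E^Q\int_\tau^{\tau'}R^{-1}Z\cdot\theta\,dt-E^Q[A(\tau')-A(\tau)]\\
&\ge E\int_\tau^{\tau'}Z\cdot\theta\,dt-\tfrac32E[A(\tau')-A(\tau)].
\end{align*}
Subtract, and use the Lipschitz property of $v$ with \eqref{eq:close}:
\[
E\int_{\tau_j}^{\tau_{j+1}}Z\cdot\theta\,dt\le\tfrac32E[A(\tau_{j+1})-A(\tau_j)]+C\,P\{\tau_j<T\}^{1/2}(Eo_j^2)^{1/2}.
\]
Sum over $j$, and apply the Cauchy--Schwarz inequality and the bound $EA(T)\le C$.
\end{proof}

\subsection{Non-degenerate case}

Recall that $p$ is extended by zero outside $[0,T]$.

\begin{prop}\label{p:interp}
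Assume (H2). Let $\eta$ be a bounded progressively measurable $\mathbb R^n$-valued process on $\mathbb R$ which vanishes outside a bounded interval. If $|\int_{-\infty}^t\eta\,ds|\le\delta$ for all $t$, with a constant $\delta$, then
\begin{equation}\label{eq:interp}
\Big|\int p\cdot\eta\,d\mu\Big|\le C\delta+C\delta^{1/3}\|\eta\|_2^{2/3}.
\end{equation}
\end{prop}

\begin{proof}
Apply Lemma \ref{l:key} to $\theta=\pm r\sigma^\top a^{-1}\eta$ on $[0,T]$, where $r>0$. Then $Z\cdot\theta=\pm r\,p\cdot\eta$, $o_j\le2r\delta\,1_{\{\tau_j<T\}}$, and $EJ\le1+Cr^2\|\eta\|_2^2$. Dividing \eqref{eq:key} by $r$ gives
\[
\Big|\int p\cdot\eta\,d\mu\Big|\le\frac Cr+C\delta\big(1+r^2\|\eta\|_2^2\big).
\]
Unless $\eta=0$, take $r=(\delta\|\eta\|_2^2)^{-1/3}$.
\end{proof}

We shall twice use the following implication, valid for $0<h\le T$, $0<\lambda\le2L$ and $0\le I<\infty$:
\begin{equation}\label{eq:alg}
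\lambda I\le Ch+C(hI)^{1/3}\quad\Longrightarrow\quad I\le C\big(h\lambda^{-1}+h^{1/2}\lambda^{-3/2}\big)\le Ch^{1/2}\lambda^{-3/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{Step 1: conditional increments.} Let $0<h\le T$ and $\Delta_h(t)=E_tp(t+h)-p(t)$. This process is bounded by $2L$ and vanishes outside $[-h,T]$. For $0<\lambda\le2L$ put
\[
F=\{|\Delta_h|>\lambda\},\qquad\phi=1_F\,\Delta_h/|\Delta_h|,\qquad\eta(t)=\phi(t-h)-\phi(t).
\]
The primitive of $\eta$ is bounded by $h$, we have $\|\eta\|_2^2\le4\mu(F)$, and
\[
\int p\cdot\eta\,d\mu=\int\phi\cdot\Delta_h\,d\mu\ge\lambda\mu(F).
\]
By \eqref{eq:interp}, \eqref{eq:alg} and \eqref{eq:weak},
\begin{equation}\label{eq:cond}
\|\Delta_h\|_*\le Ch^{1/3}.
\end{equation}

\emph{Step 2: full increments.} This step is a martingale version of Marchaud's inequality \cite[Chapter 2]{DL}. Put $\omega_*(h)=\|p(\cdot+h)-p\|_*$ and $\psi(t)=p(t+h)-E_tp(t+h)$. Then $p(t+h)-p(t)=\psi(t)+\Delta_h(t)$. By telescoping and \eqref{eq:cond}, for every integer $k\ge1$,
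\[
\Big\|\sum_{j=0}^{k-1}\psi(\cdot+jh)\Big\|_*\le\omega_*(kh)+Ckh^{1/3}.
\]
Lemma \ref{l:burk} therefore gives
\[
\omega_*(h)\le C_0k^{-1/2}\omega_*(kh)+Ck^{1/2}h^{1/3}.
\]
Fix $k\ge2$ with $C_0k^{-1/6}\le\frac12$. The function $\tilde\omega(h)=h^{-1/3}\omega_*(h)$ satisfies $\tilde\omega(h)\le\frac12\tilde\omega(kh)+C$ for $h\le T$. It is bounded for $h\ge T$, because $\omega_*\le2LT^{2/3}$. By iteration it is bounded for all $h>0$, which proves \eqref{eq:main}.

The bounds on $\omega_q$ follow by integrating $q\lambda^{q-1}\min\{T,Ch^{1/2}\lambda^{-3/2}\}$ over $0<\lambda\le2L$.

\emph{Step 3: the Taylor remainder.} By \eqref{eq:DM}, the remainder in \eqref{eq:taylor} equals
\[
\int_t^{t+h}(p(s)-p(t))\cdot\sigma(s)\,dW(s)-\big(A(t+h)-A(t)\big)+O(h),
\]
with a uniform $O(h)$. The last two terms contribute at most $Ch$. By the Burkholder--Davis--Gundy inequality, it remains to prove that
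\begin{equation}\label{eq:mixed}
\int_0^{T-h}E\Big(\frac1h\int_t^{t+h}|p(s)-p(t)|^2ds\Big)^{1/2}dt\le Ch^{1/3}.
\end{equation}
For $t\le s\le t+h$ write
\[
p(s)-p(t)=E_s[p(t+h)-p(t)]-x(t,s),\qquad x(t,s)=E_sp(t+h)-p(s).
\]
By Doob's inequality in $L^{5/4}$, the first term contributes at most $C\omega_{5/4}(h)\le Ch^{1/3}$.

For the second term let $\bar x(t)^2=h^{-1}\int_t^{t+h}|x(t,s)|^2ds$. For $0<\lambda\le2L$ define
\[
\phi(t,s)=\lambda^{-1}x(t,s)\,1_{\{\int_t^s|x(t,r)|^2dr\le\lambda^2h\}},\qquad I=\int\min\{\bar x^2/\lambda^2,1\}\,d\mu .
\]
Then $\phi(t,s)$ is $\mathscr F_s$-measurable and $h^{-1}\int_t^{t+h}|\phi(t,s)|^2ds=\min\{\bar x(t)^2/\lambda^2,1\}$. Consider the adapted process
\[
\eta(s)=\frac1h\int_{s-h}^s\phi(s-h,r)\,dr-\frac1h\int_{s-h}^s\phi(t,s)\,dt .
\]
Jensen's inequality gives $\|\eta\|_2^2\le4I$. By Fubini's theorem,
\begin{gather*}
\Big|\int_{-\infty}^s\eta(r)\,dr\Big|=\Big|\frac1h\int_{s-h}^s\int_t^s\phi(t,r)\,dr\,dt\Big|\le h,\\
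\int p\cdot\eta\,d\mu=\int_{\mathbb R}\frac1h\int_t^{t+h}E[\phi(t,s)\cdot x(t,s)]\,ds\,dt=\lambda I .
\end{gather*}
By \eqref{eq:interp} and \eqref{eq:alg}, $\mu\{\bar x>\lambda\}\le I\le Ch^{1/2}\lambda^{-3/2}$. Since $\bar x\le2L$, we get $\|\bar x\|_*\le Ch^{1/3}$, and \eqref{eq:mixed} follows.
\end{proof}

\subsection{Degenerate case}

Without ellipticity, a displacement of the state cannot be undone at a later time. We choose instead a drift whose primitive is almost a martingale along the grid.

\begin{proof}[Proof of Theorem \ref{t:deg}]
Let $t_k=kh$. Define the bounded process $\bar p\in\mathcal S_h$ by
\[
\bar p(t_k)=\Big(E_{t_k}\int_{t_k}^{t_{k+1}}(a+hI_n)\,ds\Big)^{-1}E_{t_k}\int_{t_k}^{t_{k+1}}\sigma Z\,ds .
\]
Put $\theta=Z-\sigma^\top\bar p$ and $\zeta=\int\sigma\theta\,ds$. Then $E_{t_k}[\zeta(t_{k+1})-\zeta(t_k)]=h^2\bar p(t_k)$, and consequently
\[
I:=\|\theta\|_2^2+h\|\bar p\|_2^2=E\int_0^TZ\cdot\theta\,dt .
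\]

We claim that, for any non-decreasing sequence of stopping times $\tau_j\le T$, the oscillations $o_j$ of $\zeta$ satisfy
\begin{equation}\label{eq:osc}
E\sum_jo_j^2\le ChI .
\end{equation}
Let $\ell_k=\int_{t_k}^{t_{k+1}}|\sigma\theta|\,ds$, so that $E\sum_k\ell_k^2\le ChI$. Let $\ell_{jk}$ be the part of this integral over $[\tau_j,\tau_{j+1}]$. The variables $m_k=\zeta(t_{k+1})-\zeta(t_k)-h^2\bar p(t_k)$ are martingale differences with $E|m_k|^2\le E\ell_k^2$. An interval $[\tau_j,t]$ consists of full cells and at most two partial ones, and so
\[
o_j\le2\max_k\ell_{jk}+h\int_{\tau_j}^{\tau_{j+1}}|\bar p|\,ds+\max_l\Big|\sum_{k<l}1_{\{\tau_j\le t_k<\tau_{j+1}\}}m_k\Big| .
\]
Square each term, sum over $j$ and take expectations. The first term gives at most $4E\sum_k\ell_k^2$, and the second at most $Th^2\|\bar p\|_2^2$. The indicators in the third are $\mathscr F_{t_k}$-measurable and their sum over $j$ is at most one. By Doob's inequality it gives at most $4E\sum_k\ell_k^2$. This proves \eqref{eq:osc}.

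Now apply Lemma \ref{l:key} to $r\theta$, where $r>0$. By \eqref{eq:osc},
\[
rI\le C+C(1+4r^2I)^{1/2}(hr^2I)^{1/2}\le C+C_1\sqrt h\,(1+r^2I).
\]
For $r=(2C_1\sqrt h)^{-1}$ the term containing $I$ on the right is $rI/2$. Hence $e(h)^2\le I\le C\sqrt h$.
\end{proof}

\section{Sharpness of the exponents}\label{s:sharp}

In this section we work with \eqref{eq:model}, and the trajectory is $X=W$. Let $X^{(t)}$ be the process
\[
X^{(t)}(s)=W(s\wedge t)+2\big(W(s)-W(s\wedge t)\big),\qquad 0\le s\le1,
\]
whose volatility is $1$ before $t$ and $2$ after $t$. For a convex Lipschitz $g$ the control $2$ is optimal from every initial path, so that
\begin{equation}\label{eq:heat}
v(W_t)=E_t\,g(X^{(t)}).
\end{equation}
This is the classical convex comparison; see Hajek \cite{Ha}. Indeed, let $W'$ be an independent Brownian motion. For any control $u$, the process $\int u\,dW+\int\sqrt{4-u^2}\,dW'$ is twice a Brownian motion, and its conditional mean given $W$ is $\int u\,dW$. Jensen's inequality then applies.

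\subsection{A family of convex terminal functionals}

Fix an even integer $m\ge2$, and let $N$ be a large power of two. Let
\begin{equation}\label{eq:par}
\kappa\in\{2,N^{m/2}\},\qquad h=\kappa N^{-2m-2}.
\end{equation}
In this section $c_m>0$ denotes constants that may depend on $m$ and $q$, but not on $N$.

\begin{prop}\label{p:block}
For each choice of $\kappa$ and all large $N$ there is $g_N\in\mathcal K$ with the following property. For each $q\in[1,\infty)$ and all large $N$,
\[
\omega_q(h)\ge c_m\beta_q,\qquad e(2h)\ge c_m\beta_2,\qquad\rho(h)\ge c_m\sqrt h\,\beta_1,
\]
where $\beta_q=(\kappa N)^{-1}(\kappa^2N^{-m-2})^{1/q}$.
\end{prop}

\begin{proof}
\emph{Step 1: construction.} We define a tree of intervals. The root, of level $0$, is $[0,1]$. The left half of an interval of level $i<m$ is divided into $N$ equal intervals, its children, of level $i+1$. An interval of level $i$ thus has length $(2N)^{-i}$. The $N^m$ intervals of level $m$ are called leaves.

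Let $I$ have level $i\in\{1,\dots,m\}$. Divide its right half into $N$ equal cells $[s_{k-1},s_k]$, and set
\[
Q_I(\gamma)=\sqrt{\pi/2}\;\frac{(2N)^{(i+1)/2}}N\sum_{k=1}^N|\gamma(s_k)-\gamma(s_{k-1})|,\qquad
\Psi_I=\sum_{I'}\big(Q_{I'}-\tfrac32\big).
\]
The last sum runs over $I$ and the later children of the same parent. If the volatility is constant on the right half of $I$, then the mean of $Q_I$ is this constant. The functional $Q_I$ is convex, with Lipschitz constant at most $3(2N)^i$.

For a leaf $I$, let $I^\circ$ be its closed initial subinterval of length $\kappa h$. Since $\kappa h\le N^{-m-2}$, it lies in the left half of $I$ when $N$ is large. Let $\phi$ take the values $1/(2\kappa)$ and $-1/(2\kappa)$ alternately on the $\kappa$ cells of length $h$ of each $I^\circ$. The finite sum $S_I(\gamma)=\int_{I^\circ}\phi\,d\gamma$ is linear and $1$-Lipschitz. Let $I_1\supset\dots\supset I_m=I$ be the intervals of levels $1,\dots,m$ that contain $I$. Put
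\[
G_I=S_I+\sum_{i=1}^m\alpha_i\Psi_{I_i},\qquad\alpha_i=(64N)^{-i},\qquad G=\max_{I\text{ leaf}}G_I .
\]
These functionals are convex, and their Lipschitz constants are at most $1+3N\sum_{i\ge1}32^{-i}\le N$. Hence $g_N=(G-G(0))/N$ belongs to $\mathcal K$.

\emph{Step 2: the maximum selects the current leaf.} Fix a leaf $I$ and $t\in I^\circ$, and evaluate all functionals at $X^{(t)}$. The right half of each interval $I'$ lies entirely before $t$ or entirely after $t$. Accordingly, $Q_{I'}$ is an average of $N$ independent, uniformly sub-Gaussian variables with mean $1$ or $2$. Each $S_{I'}$ is a centred Gaussian variable with variance at most $h/\kappa=N^{-2m-2}$. There are at most $2N^m$ intervals. Hence, outside an event of probability at most $e^{-c_mN}$, every $Q_{I'}$ is within $\frac14$ of its mean and every $|S_{I'}|$ is at most $\alpha_m/16$.

Suppose that these bounds hold. Let $I'\ne I$ be a leaf, and let $i$ be the first level with $I'_i\ne I_i$. If $I'_i$ precedes $I_i$, then $\Psi_{I_i}-\Psi_{I'_i}$ is a non-empty sum of terms $\frac32-Q$ computed before $t$. Otherwise it is a non-empty sum of terms $Q-\frac32$ computed after $t$. In both cases it is at least $\frac14$. All the $\Psi$'s are bounded by $\frac34N$ in absolute value, and so
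\[
G_I-G_{I'}\ge\frac{\alpha_i}4-\frac{3N}2\sum_{l>i}\alpha_l-\frac{\alpha_m}8\ge\alpha_i\Big(\frac14-\frac3{64}-\frac18\Big)>0 .
\]
Thus $G(X^{(t)})=G_I(X^{(t)})$ outside the exceptional event.

\emph{Step 3: the value on $I^\circ$.} We always have $|G-G_I|\le CN(1+\|X^{(t)}\|_0)$. All the $Q$'s that occur in $G_I$ are computed after $I^\circ$. Therefore \eqref{eq:heat} and Step 2 give, for the datum $g_N$ and $t\in I^\circ$,
\begin{equation}\label{eq:local}
v(W_t)=c_I+\frac1N\int_{I^\circ\cap[0,t]}\phi\,dW+r(t),\qquad E|r(t)|^2\le e^{-c_mN},
\end{equation}
where $c_I$ is a constant. Let $\delta A$ and $\delta r$ be the increments of $A$ and $r$ over $I^\circ$. Comparison with \eqref{eq:DM} shows that
\[
\int_{I^\circ}(p-\phi/N)\,dW=\delta A+\delta r .
\]
Hence $E\,\delta A=-E\,\delta r$ is exponentially small in $N$, and by \eqref{eq:A} so is $E|\delta A|^2$. Summing over the leaves gives
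\begin{equation}\label{eq:pphi}
\sum_IE\int_{I^\circ}|p-\phi/N|^2dt\le e^{-c_mN}.
\end{equation}
As $p$ and $\phi$ are bounded, the error is exponentially small in every $L^q$, $q<\infty$.

\emph{Step 4: the lower bounds.} The intervals $I^\circ$ have total length $\kappa^2N^{-m-2}$. For at least half of the points $t$ in them, $t+h$ lies in the same $I^\circ$, and then $|\phi(t+h)-\phi(t)|=1/\kappa$. With \eqref{eq:pphi}, this gives the bound on $\omega_q(h)$.

Each $I^\circ$ is a union of cells of the grid of mesh $2h$, and $\phi$ has mean zero on each of these cells. With \eqref{eq:pphi}, this gives the bound on $e(2h)$.

Finally, let $t$ lie in the middle half of one of the first $\kappa-1$ cells of some $I^\circ$. Such points make up at least a quarter of the total length. The average $\bar\phi$ of $\phi$ over $[t,t+h]$ satisfies $|\bar\phi|\le1/(4\kappa)$. By \eqref{eq:local}, up to an exponentially small error in $L^2$,
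\[
v(W_{t+h})-E\big[v(W_{t+h})\,\big|\,W_t,W(t+h)\big]=\frac1N\int_t^{t+h}(\phi-\bar\phi)\,dW .
\]
The right side is Gaussian with variance at least $3h/(16\kappa^2N^2)$. This gives the bound on $\rho(h)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:sharp}}

For $\kappa=2$ we have $h=2N^{-2m-2}$ and $\beta_q\ge\frac12N^{-m/q-3}$. For $\kappa=N^{m/2}$ we have $h=N^{-3m/2-2}$ and $\beta_q\ge N^{-m/2-3}$. As $m\to\infty$,
\[
\frac{m/q+3}{2m+2}\to\frac1{2q},\qquad\frac{m/2+3}{3m/2+2}\to\frac13 .
\]
Let $\mathcal N(g,h)$ be one of $\omega_q(h)$, $\rho(h)$, $e(h)$ for the datum $g$, and let $s$ exceed $s(q)$, $5/6$, $1/4$ respectively. Put $\mathcal N_s(g)=\sup_hh^{-s}\mathcal N(g,h)$, the supremum being taken over negative powers of two. By Proposition \ref{p:block}, for a suitable choice of $\kappa$ and a large fixed $m$, we have $\mathcal N_s(g_N)\to\infty$ as $N\to\infty$.

Since the control $2$ is optimal for every $g\in\mathcal K$, the functional $v$ depends linearly on $g$, and so does $p$. Thus $\mathcal N(\cdot,h)$ is the restriction of a seminorm on the linear span of $\mathcal K$. This seminorm is bounded by $C\operatorname{Lip}(g)$. For $\rho$ this follows from \eqref{eq:heat}. For the other two quantities it follows from $|p|\le\operatorname{Lip}(g)$, which we obtain by comparing $\xi(r)=r$ with $\xi=0$ in Definition \ref{d:der}.

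The sets $\{g\in\mathcal K:\mathcal N_s(g)\le k\}$ are therefore closed. They have empty interior, because for any $g$ in such a set and any $\delta\in(0,1)$,
\[
\mathcal N_s\big((1-\delta)g+\delta g_N\big)\ge\delta\,\mathcal N_s(g_N)-k\to\infty .
\]
Hence $\mathcal N_s=\infty$ on a residual set, which is dense by Baire's theorem. Intersect these sets over the three quantities and over rational $s$ and $q$. The other values of $q$ are covered because $\omega_q$ is non-decreasing in $q$ and $s(q)$ is continuous. \qed

\section{The Bellman equation along optimal trajectories}\label{s:opt}

Assume (H2) and fix an optimal system. The process $B^0=\int a^{-1/2}\sigma\,dW$ is an $n$-dimensional Brownian motion. Let $B$ be any Brownian motion whose first $n$ components are $B^0$. We allow the space to be enlarged by independent Brownian motions, which affects neither admissibility nor \eqref{eq:ito}. With $\varsigma=(a^{1/2},0)$ we have $dX=b\,dt+\varsigma\,dB$.

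\subsection{A variational inequality}

For $w\in U$ put
\[
\Theta(t,w)=\big(a(X_t,w),\,b(X_t,w),\,f(X_t,Y(t),\sigma^\top(X_t,w)p(t),w)\big).
\]
A \emph{variation} is a triple $(\delta,\mathsf J,\eta)$ of bounded progressively measurable processes. Here $\mathsf J$ is an antisymmetric matrix of the dimension of $B$, $\eta$ takes values in $\mathbb R^n$, and $\delta=(\delta a,\delta b,\delta f)$ satisfies $\Theta(t,u(t))+\delta(t)\in\Theta(t,U)$. When (H3) is not assumed, we allow only $\delta=0$. In either case the variations form a convex set.

Let $\dot r$ be the symmetric solution of $\dot r\,a^{1/2}+a^{1/2}\dot r=\delta a$, and define
\begin{gather*}
\dot\varsigma=(\dot r,0)+\varsigma\mathsf J,\qquad\xi(t)=\int_0^t(\delta b-\eta)\,ds+\int_0^t\dot\varsigma\,dB,\\
\Xi=\int_0^T(\delta f+p\cdot\delta b)\,dt-\int_0^Tp\cdot d\xi .
\end{gather*}
All three depend linearly on the variation.

\begin{lem}\label{l:vi}
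There is a probability $P^*$ equivalent to $P$ such that $E^*\Xi\le C\|\xi\|_{\mathscr S^2}$ for every variation.
\end{lem}

\begin{proof}
Fix a variation and $\varepsilon\in(0,1)$ with $\varepsilon|\eta|\le1$. The constants $C$ below do not depend on the variation, while the $O(\cdot)$ terms may. By convexity and Filippov's measurable selection lemma, there is a control $u^\varepsilon$ with $\Theta(t,u^\varepsilon(t))=\Theta(t,u(t))+\varepsilon\delta(t)$. Put $\varsigma^\varepsilon(\gamma_t)=(a^{1/2}(\gamma_t,u^\varepsilon(t)),0)\,e^{\varepsilon\mathsf J(t)}$ and solve
\[
dX^\varepsilon=\big(b(X^\varepsilon_t,u^\varepsilon)-\varepsilon\eta\big)dt+\varsigma^\varepsilon(X^\varepsilon_t)\,dB,\qquad X_0^\varepsilon=\mathbf 0 .
\]
By (H2), $\varsigma^\varepsilon$ is uniformly Lipschitz in the path and $\varsigma^\varepsilon(X_t)=\varsigma+\varepsilon\dot\varsigma+O(\varepsilon^2)$. So $\ell=\|X^\varepsilon_T-X_T\|_0$ satisfies
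\begin{equation}\label{eq:ell}
(E\ell^2)^{1/2}\le C\varepsilon\|\xi\|_{\mathscr S^2}+O(\varepsilon^2).
\end{equation}

An equivalent change of measure removes the drift $\varepsilon\eta$. After an enlargement of the space, $(X^\varepsilon,u^\varepsilon)$ is then part of an admissible system. With $p^\varepsilon=D_xv(X^\varepsilon)$, Theorem \ref{t:diff} gives the almost sure identity
\[
dv(X^\varepsilon_t)=p^\varepsilon\cdot\big(\varsigma^\varepsilon(X_t^\varepsilon)\,dB-\varepsilon\eta\,dt\big)-f\big(X^\varepsilon_t,v(X^\varepsilon_t),\sigma^\top(X^\varepsilon_t,u^\varepsilon)p^\varepsilon,u^\varepsilon\big)dt-dK^\varepsilon .
\]
Subtract \eqref{eq:ito}, in which $K=0$, and write the result as
\[
d\big(v(X^\varepsilon_t)-v(X_t)\big)=H\cdot dB-F\,dt-dK^\varepsilon .
\]
Let $\chi=\varsigma^\varepsilon(X_t^\varepsilon)^\top(p^\varepsilon-p)$, so that $|p^\varepsilon-p|\le C|\chi|$. Then
\[
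|H-\chi-\varepsilon\dot\varsigma^\top p|\le C\ell+O(\varepsilon^2),\qquad F\ge\varepsilon(p\cdot\eta+\delta f)-C\ell-C_2|\chi|,
\]
with $C_2$ independent of the variation.

Let $\beta=-C_2\chi/|\chi|$, with $\beta=0$ where $\chi=0$, and let $P^\beta$ be the measure under which $B$ has drift $\beta$. In the drift $\beta\cdot H-F$ the terms $C_2|\chi|$ cancel. Since $E^\beta\Xi=E^\beta\int_0^T(\delta f+p\cdot\eta-p\cdot\dot\varsigma\beta)\,dt$, we obtain
\[
-LE^\beta\ell\le E^\beta\big[v(X^\varepsilon_T)-v(X_T)\big]\le-\varepsilon E^\beta\Xi+CE^\beta\ell+O(\varepsilon^2).
\]
Let $\mathcal R$ be the set of densities $dP^\beta/dP$ with $\beta$ progressively measurable and $|\beta|\le C_2$. It is bounded in $L^2$. Using \eqref{eq:ell} and letting $\varepsilon\to0$, we find that for every variation
\[
\inf_{R\in\mathcal R}\big(E[R\,\Xi]-C\|\xi\|_{\mathscr S^2}\big)\le0 .
\]

The set $\mathcal R$ consists of the terminal values of the square integrable martingales $R=1+\int H'\cdot dB$ with $|H'|\le C_2R$. It is therefore convex and closed, hence weakly compact. The expression in brackets is affine and weakly continuous in $R$, and concave in the variation. By the minimax theorem \cite{Fan}, a single $R\in\mathcal R$ makes it non-positive for all variations.
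\end{proof}

\subsection{Proof of Theorem \ref{t:opt}}

\emph{Step 1: $p$ is a semimartingale.} We bound the conditional variation of $p$, as Ma \& Zhang \cite{MZ1} did by other means for uncontrolled equations. Let $\mathbb T\subset[0,T)$ be the set of right Lebesgue points of $t\mapsto p(t)\in L^1(P^*)$. It has full measure. Take $t_0<\dots<t_k$ in $\mathbb T$ and $\mathscr F_{t_i}$-measurable vectors $H_i$ with $|H_i|\le1$. Apply Lemma \ref{l:vi} with $\delta=0$, $\mathsf J=0$ and
\[
\eta=r^{-1}\sum_{i<k}H_i\big(1_{[t_{i+1},t_{i+1}+r)}-1_{[t_i,t_i+r)}\big).
\]
For small $r>0$ we have $|\xi|\le1$. Let $r\to0$ and optimize over the $H_i$:
\[
\sum_{i<k}E^*\big|E^*_{t_i}p(t_{i+1})-p(t_i)\big|\le C .
\]
So $(p(t))_{t\in\mathbb T}$ is a bounded quasimartingale. Its right limits define a c\`adl\`ag quasimartingale \cite[Chapter VI]{DM}, which agrees with $p$ at each Lebesgue point. We use this version from now on, with $p(T)=p(T-)$.

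By Rao's decomposition, $p=p(0)+M^*+V$, where $M^*$ is a local $P^*$-martingale and $V$ has integrable variation. As $p$ is bounded, $\sup|M^*|$ is $P^*$-integrable. By the inequalities of Kunita--Watanabe and Davis, $d[p,B]=\Phi\,dt$ with $E^*(\int_0^T|\Phi|^2dt)^{1/2}<\infty$.

\emph{Step 2: a pointwise inequality.} Fix $\delta$ and $\mathsf J$. We keep $\xi$ small by a strong restoring drift, a device familiar from the theory of transaction costs \cite{Ku}. For $\lambda>0$ let
\[
d\xi=1_{[0,\tau]}\dot\varsigma\,dB-\lambda\xi\,dt,\qquad\xi(0)=0,\qquad\tau=\inf\{t:|\xi(t)|=1\}\wedge T .
\]
Then $|\xi|\le1$, and $\xi$ belongs to the variation $(\delta1_{[0,\tau]},\ \mathsf J1_{[0,\tau]},\ \delta b\,1_{[0,\tau]}+\lambda\xi)$. With $\xi^0=\int\dot\varsigma\,dB$ we have
\[
\xi(t)=\xi^0(t)-\lambda\int_0^te^{-\lambda(t-s)}\xi^0(s)\,ds,\qquad t\le\tau .
\]
So, almost surely, $\xi\to0$ uniformly as $\lambda\to\infty$, and $\tau=T$ for large $\lambda$. Integration by parts gives
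\[
-E^*\int_0^Tp\cdot d\xi=E^*\Big[-p(T)\cdot\xi(T)+\int_0^T\xi\cdot dV+\int_0^\tau\Tr(\Phi\dot\varsigma^\top)\,dt\Big].
\]
By Lemma \ref{l:vi} and dominated convergence,
\[
E^*\int_0^T\big(\delta f+p\cdot\delta b+\Tr(\Phi\dot\varsigma^\top)\big)dt\le0 .
\]
We may multiply $\delta$ and $\mathsf J$ by the indicator of any progressive set. Hence
\begin{equation}\label{eq:point}
\delta f+p\cdot\delta b+\Tr(\Phi\dot\varsigma^\top)\le0\qquad\mu\text{-a.e.}
\end{equation}

\emph{Step 3: symmetry and the maximum condition.} By the definition of $\Gamma$, we have $\Phi=(\Gamma a^{1/2},\Phi')$, where $\Phi'$ corresponds to the remaining components of $B$. Take $\delta=0$ and the constant matrices $\pm\mathsf J$ in \eqref{eq:point}. It follows that
\[
\varsigma^\top\Phi=\begin{pmatrix}a^{1/2}\Gamma a^{1/2}&a^{1/2}\Phi'\\0&0\end{pmatrix}
\]
is symmetric. So $\Gamma$ is symmetric and $\Phi'=0$.

Under (H3), take $\mathsf J=0$ and $\delta=\Theta(t,w)-\Theta(t,u(t))$, with $w$ in a countable dense subset of $U$. Then $\Tr(\Phi\dot\varsigma^\top)=\frac12\Tr(\Gamma\,\delta a)$, and \eqref{eq:point} says that $\mathcal H$ at $w$ is at most $\mathcal H$ at $u(t)$. This proves (ii).

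\emph{Step 4: the expansion.} Let $S$ be the $i$-th component of $p-\int\Gamma\,dX$. Its continuous martingale part $S^c$ is orthogonal to $B^0$. Let $\nu$ be the density of the absolutely continuous part of $\langle S^c\rangle$. Choose a predictable set $F\subset\{\nu>0\}$ which carries this part and is not charged by the singular part. With an independent Brownian motion $B''$, put
\[
B'=\int1_F\,\nu^{-1/2}\,dS^c+\int1_{F^c}\,dB''.
\]
Then $B=(B^0,B')$ is a Brownian motion and $d[p^i,B']=\sqrt\nu\,dt$. Step 3, applied to this $B$, gives $\nu=0$.

By Lemma \ref{l:small} and Lebesgue's theorem for $\Gamma$, for almost every $t$,
\[
\sup_{t\le s\le t+h}\big|p(s)-p(t)-\Gamma(t)(X(s)-X(t))\big|=o(\sqrt h)\quad\text{in probability}.
\]
Write $f(t)=f(X_t,Y(t),Z(t),u(t))$. By \eqref{eq:ito} with $K=0$, we have $dY=p\cdot dX-(p\cdot b+f)\,dt$. Hence, for almost every $t$ and in probability,
\[
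Y(t+h)-Y(t)=p(t)\cdot\Delta+\int_t^{t+h}\Gamma(t)(X(s)-X(t))\cdot dX(s)-h\,(p\cdot b+f)(t)+o(h).
\]
Since $\Gamma(t)$ is symmetric, the integral equals $\frac12\Gamma(t)\Delta\cdot\Delta-\frac12\int_t^{t+h}\Tr(\Gamma(t)a(s))\,ds$. At Lebesgue points of $a$ this gives \eqref{eq:second}. \qed

\section{Appendix}

\begin{lem}\label{l:burk}
Let $h>0$. Let $\psi$ be a bounded measurable $\mathbb R^n$-valued process which vanishes outside a bounded interval. Suppose that $\psi(t)$ is $\mathscr F_{t+h}$-measurable and that $E_t\psi(t)=0$. There is $C_0=C_0(n)$ such that, for all $k\ge1$,
\[
\|\psi\|_*\le C_0k^{-1/2}\Big\|\sum_{j=0}^{k-1}\psi(\cdot+jh)\Big\|_* .
\]
\end{lem}

\begin{proof}
For a process $\Sigma$ define
\[
(\mathcal T\Sigma)(t)=\Big(\sum_{j<k}\big|E_{t+(j+1)h}\Sigma(t)-E_{t+jh}\Sigma(t)\big|^2\Big)^{1/2}.
\]
By Burkholder's inequality for each $t$, the sublinear operator $\mathcal T$ is bounded on $L^{5/4}(\mu)$ and on $L^2(\mu)$, uniformly in $k$ and $h$. By real interpolation \cite[Chapter 5]{BL}, it is bounded for $\|\cdot\|_*$.

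Take $\Sigma=\sum_{j<k}\psi(\cdot+jh)$ and $S=\mathcal T\Sigma$. Then $S(t)^2=\sum_{j<k}|\psi(t+jh)|^2$ and $\|S\|_*\le C\|\Sigma\|_*$. The number of $j<k$ with $|\psi(t+jh)|>\lambda$ is at most $\min\{k,S(t)^2/\lambda^2\}$. Integrating and using \eqref{eq:weak}, we obtain
\[
k\,\mu\{|\psi|>\lambda\}\le\int_0^k\mu\{S>\lambda\sqrt r\}\,dr\le4k^{1/4}\lambda^{-3/2}\|S\|_*^{3/2}.
\]
The claim follows from \eqref{eq:weak}.
\end{proof}

The second lemma is a standard small-time estimate, included for completeness.

\begin{lem}\label{l:small}
Let $S$ be a real semimartingale such that $d\langle S^c\rangle$ is singular with respect to $dt$. Then, for almost every $t$, $h^{-1/2}\sup_{0\le s\le h}|S(t+s)-S(t)|\to0$ in probability as $h\downarrow0$.
\end{lem}

\begin{proof}
Let $S^\varepsilon$ be the sum of $S^c$ and the compensated jumps of $S$ of size at most $\varepsilon$. Then $S-S^\varepsilon$ has finite variation, so its increments are $O(h)$ at almost every time. Let $\nu^\varepsilon$ be the almost everywhere derivative of $\langle S^\varepsilon\rangle$. We have
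\[
\int_0^T\nu^\varepsilon dt\le\langle S^\varepsilon-S^c\rangle(T)\to0\quad\text{almost surely as }\varepsilon\to0 .
\]
Along a subsequence, $\nu^\varepsilon\to0$ $\mu$-a.e. For $r,r'>0$ and almost every $t$, Lenglart's inequality \cite[I.3.30]{JS} gives
\[
\limsup_{h\downarrow0}P\Big\{\sup_{s\le h}|S(t+s)-S(t)|>2r\sqrt h\Big\}\le\frac{r'}{r^2}+P\{\nu^\varepsilon(t)\ge r'\}.
\]
Let $\varepsilon\to0$ along the subsequence, and then let $r'\to0$.
\end{proof}

\end{document}
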